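\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title{A Short Proof of Optimality for Gibbsian Content Caching under Slow Cooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Chattopadhyay, B{\l}aszczyszyn and Keeler on content caching in a cellular network. In their scheme, $N$ base stations update virtual caches by Gibbs sampling at inverse temperature $b\log(1+t)$, where $0<bN\Delta<1$ and $\Delta$ is the range of the cache hit rate. The theorem says that the sampler is strongly ergodic and concentrates on the optimal placements. If every cell has a part of positive area that no other cell covers, then the real caches also attain the optimal time-average hit rate. Our proof rests on one observation: the largest multiple of the {\em unnormalized} Gibbs weights that fits under the law of the sampler never decreases. A telescoping sum then gives convergence, with no ergodic coefficients and no estimate of how the Gibbs distribution moves with the temperature. Next, we turn to the case where popularities and cell topology are learnt from the requests. The original proof for this case has a gap. We give a complete one, for the same cooling schedule and any almost surely consistent estimates.
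\end{abstract}

\section{Introduction}\label{sec:intro}
A base station (BS) that keeps popular contents in a local cache can serve them without using the backhaul. When cells overlap, neighbouring BSs gain by storing different contents, and the best placement is the solution of a combinatorial problem involving the whole network. The authors of \cite{CBK} proposed to solve this problem on-line. Each BS keeps a list of contents, called its {\em virtual} cache, and revises the list by Gibbs sampling at a slowly falling temperature. Its {\em real} cache copies the list as requests arrive. Their main result \cite[Theorems~2 and~3]{CBK} is that, under slow enough logarithmic cooling, the virtual caches converge in law to a distribution on the optimal placements, and that the real caches reach the optimal time-average hit rate provided that each BS has some area to itself.

The usual way to prove such a result is to show that the law of the sampler keeps up with the moving Gibbs distribution. This requires a contraction estimate, a bound on the motion of the target, and an argument that the first outweighs the second. {\em We avoid this comparison. If the Gibbs weights are scaled to have maximum one, instead of sum one, then cooling can only lower them. A lower bound on the law of the sampler by a multiple of these weights therefore survives every change of temperature with no loss.} The convergence proof then takes a few lines and quotes no theorem on Markov chains.

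\subsection{Related Work}
Convergence of the Gibbs sampler under logarithmic cooling is due to Geman and Geman \cite{GG}. The papers \cite{MRS} and \cite{AF} treat simulated annealing through weak and strong ergodicity. This is the route of the textbook \cite{Bremaud}, from which \cite{CBK} quotes its ergodicity criteria. The same ingredients can be arranged as a recursion for the total variation distance; see, e.g., \cite[Appendix~A]{RRW}. Sharp conditions on the cooling schedule are obtained, by longer arguments, in \cite{Hajek} and \cite{Tsitsiklis}, and the authors of \cite{AGS} apply \cite{Hajek} to a related caching algorithm. The paper \cite{HS} works with spectral gaps and Sobolev inequalities. The recent paper \cite{HJLWZ} bounds the error of annealing by a transport cost of the path of target distributions.

Our proof combines two known ideas. The first is Doeblin's method of splitting off a multiple of the invariant measure. At a fixed temperature, the quantity we follow is, up to scaling, one minus the separation distance of \cite{AD}, whose monotonicity is classical. The second is the use of unnormalized invariant measures that are monotone in time, as in \cite{ABGK} and \cite{DHZ}. The closest work of this kind that we know is that of Moumeni \cite{Moumeni}. It assumes {\em nondecreasing} invariant measures, notes that a weighted uniform distance between two copies of the chain is monotone \cite[Lemma~1.15]{Moumeni}, and bounds merging times by functional inequalities. We use {\em nonincreasing} measures and a one-sided bound, which also identifies the limit. We have not seen this argument in the literature on annealing.

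Annealing with noisy evaluations of the objective is studied in \cite{GM} and \cite{GP}, under conditions on how fast the noise decays. No rate is assumed in \cite{CBK}. For that setting we borrow the view of annealing as an approximately stationary chain from \cite{Tsitsiklis}, and the balance of flows across cuts from \cite{CK}. Our Lemma~\ref{lem:excursion} is an analogue, for excursions, of the entrywise perturbation bound for stationary distributions in \cite{OC}.

\subsection{Organization and Our Contribution}
Our five theorems are numbered like their counterparts in \cite{CBK}, and together they imply all five of those.
\begin{itemize}
\item Section~\ref{sec:model} recalls the model.
\item Section~\ref{sec:update} recalls the update rules and reduces the real caches to the virtual ones by a union bound.
\item Section~\ref{sec:anneal} contains our main contribution, the short proof of strong ergodicity and optimality. A convergence rate comes out of the same argument.
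\item Section~\ref{sec:learning} deals with learnt popularities and topology. We show by an example that the proof in \cite{CBK} has a gap, and we replace it by a separate argument.
\item Section~\ref{sec:conclusion} compares our proof with the standard one.
\end{itemize}

\section{System Model and Notation}\label{sec:model}
\subsection{Network and Content Requests}
The model is that of \cite{CBK}. There are $N$ BSs, and BS~$j$ covers a cell $\cC_j\subset\mathbb{R}^2$ of finite area. For a nonempty set $s$ of BSs, $\cC(s)$ is the region covered by all BSs in $s$ and by no other, and $|\cC(s)|$ is its area. There are $M$ contents. Requests for content~$i$ form a homogeneous Poisson process in space and time with intensity $\lambda_i>0$. (Positivity is implicit in \cite{CBK}; see Remark~\ref{rem:zero} for zero intensities.)

\subsection{Content Caching and Hit Rate}
Every cache holds $K$ contents, where $1\le K<M$, so it can be filled in $L:=\binom{M}{K}$ ways. A configuration is an $M\times N$ zero-one matrix $B$ with $K$ ones in each column; $B_{i,j}=1$ means that BS~$j$ holds content~$i$. The set $\cB$ of configurations has $L^N$ elements. The hit rate of $B$ is
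\begin{equation}\label{eq:h}
h(B)=\sum_{s}\sum_{i=1}^M\lambda_i|\cC(s)|\;\mathbf{1}\Big\{\sum_{j\in s}B_{i,j}\ge1\Big\}.
\end{equation}
Let $h^*:=\max h$ and $\cB^*:=\{B:h(B)=h^*\}$. As in \cite{CBK}, we take $\Delta:=h^*-\min h$ to be positive, since otherwise all configurations are optimal. Let $g:=h^*-\max_{B\notin\cB^*}h(B)>0$.

Measures on $\cB$ are row vectors, and inequalities between vectors or matrices are entrywise. For $v\ge0$ and $\cG\subseteq\cB$, we write $v(\cG):=\sum_{B\in\cG}v(B)$ and $\|v\|:=v(\cB)$.

\section{Cache Update via Gibbs Sampling}\label{sec:update}
\subsection{The virtual cache update}
Fix finite inverse temperatures $0\le\beta_0\le\beta_1\le\cdots$, and define the weights
$$w_t(B):=e^{-\beta_t(h^*-h(B))}.$$
Let $\cF_j(B)$ be the set of the $L$ configurations that agree with $B$ outside column~$j$. The virtual configuration after slot $t$ is $V(t)$, and $V(0)$ is arbitrary.

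\begin{algorithm}\label{alg:virtual}
In slot $t\ge1$, choose a BS~$j$ uniformly at random. Draw $V(t)$ from $\cF_j(V(t-1))$, giving each $A$ in this set a probability proportional to $e^{\beta_th(A)}$.
\end{algorithm}

With constant $\beta_t$ this is Algorithm~1 of \cite{CBK}, and with $\beta_t=b\log(1+t)$ it is their Algorithm~3. (They write $\beta_0$ for our $b$. They also cancel common factors so that a BS needs only the data of its neighbours, which does not change the probabilities.) The transition matrix in slot $t$ is
$$P_t(B,A)=\frac1N\sum_{j=1}^N\mathbf{1}\{A\in\cF_j(B)\}\,\frac{w_t(A)}{w_t(\cF_j(B))}.$$
We will use three properties of these objects.
\begin{itemize}
\item[(P1)] We have $e^{-\beta_t\Delta}\le w_t\le1$ and $w_{t+1}\le w_t$, and $w_t=1$ on $\cB^*$. This follows from $0\le h^*-h\le\Delta$.
\item[(P2)] The product $w_t(B)P_t(B,A)$ is symmetric in $A$ and $B$, because $A\in\cF_j(B)$ is equivalent to $\cF_j(A)=\cF_j(B)$. Summing over $B$ gives $w_tP_t=w_t$.
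\item[(P3)] If $A$ and $B$ differ in at most one column, then (P1) gives $P_t(B,A)\ge p_t:=e^{-\beta_t\Delta}/(NL)$. Any configuration can be turned into any other by rewriting columns $1,\dots,N$ in turn. Hence every entry of $P_{t+1}\cdots P_{t+N}$ is at least $\epsilon_t:=(p_{t+N})^N$.
\end{itemize}

\subsection{The real cache update}
In continuous time, put $V(\tau):=V(\lfloor\tau\rfloor)$ and $V(0-):=V(0)$. Take deterministic positive durations $T_l\uparrow\infty$, and let $S_0:=0$ and $S_l:=T_1+\cdots+T_l$. We call $[S_l,S_{l+1})$ an {\em epoch}. For $\tau$ in this epoch, the {\em target} is $W(\tau):=V(S_l-)$. The real configuration is $R(\tau)$, and $R(0)\in\cB$ is arbitrary. The next rule is Algorithm~2 of \cite{CBK}.

\begin{algorithm}\label{alg:real}
A request for content~$i$ at time $\tau$ goes to a covering BS~$j$, chosen among those that hold $i$ if there are any. If BS~$j$ lacks $i$, it fetches $i$ from the backhaul. It keeps the fetched content exactly when $W_{i,j}(\tau)=1$, and it then evicts a content $k$ with $W_{k,j}(\tau)=0$.
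\end{algorithm}

\begin{assumption}\label{as:own}
$|\cC(\{j\})|>0$ for every BS~$j$.
\end{assumption}

\begin{theorem}\label{thm:real}
Suppose that Assumption~\ref{as:own} holds and that the real caches follow Algorithm~\ref{alg:real}. Let $\{V(t)\}$ be any $\cB$-valued process, possibly dependent on the requests, and let $\cG\subseteq\cB$. If $\PP(V(t)\in\cG)\to q$, then
$$\lim_{T\to\infty}\frac1T\int_0^T\PP(R(\tau)\in\cG)\,d\tau=q.$$
\end{theorem}
\begin{IEEEproof}
The proof, a union bound, is in Appendix~\ref{app:real}.
\end{IEEEproof}

\section{Varying $\beta$: A Short Proof of Optimality}\label{sec:anneal}
By (P1), the weights $w_t$ decrease to a limit $w_\infty$ that equals $1$ on $\cB^*$. Let $\pi:=w_\infty/\|w_\infty\|$. If $\beta_t\to\infty$, then $\pi$ is the uniform distribution on $\cB^*$. If $\beta_t\equiv\beta$, then $\pi$ is the Gibbs distribution, proportional to $e^{\beta h}$.

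The chain is {\em strongly ergodic} with limit $\pi$ if, for every starting time $m$, the law $\mu_t=\mu_mP_{m+1}\cdots P_t$ tends to $\pi$ uniformly in the initial law $\mu_m$. Uniformity is automatic here, because every $\mu_m$ is a mixture of the same finitely many point masses.

\begin{theorem}\label{thm:main}
If $\beta_t$ is nondecreasing and $\sum_te^{-N\Delta\beta_t}=\infty$, then the chain $\{V(t)\}$ of Algorithm~\ref{alg:virtual} is strongly ergodic with limit $\pi$. In particular, if $\beta_t=b\log(1+t)$ with $0<bN\Delta\le1$, then it is strongly ergodic and its limit is uniform on $\cB^*$.
\end{theorem}
\begin{IEEEproof}
Fix $m$ and $\mu_m$. For $t\ge m$, let $c_t:=\min_B\mu_t(B)/w_t(B)$, so that
\begin{equation}\label{eq:split}
\mu_t=c_tw_t+r_t,\qquad r_t\ge0.
\end{equation}
Since $w_t=1$ on $\cB^*$, we have $0\le c_t\le1$. By (P1) and (P2),
\begin{equation}\label{eq:key}
w_tP_{t+1}\ \ge\ w_{t+1}P_{t+1}\ =\ w_{t+1}.
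\end{equation}
Hence $\mu_{t+1}\ge c_tw_{t+1}$, that is, $c_{t+1}\ge c_t$. So $c_t$ has a limit $c$, and $\|r_t\|=1-c_t\|w_t\|$ has a limit too.

Now multiply \eqref{eq:split} by $P_{t+1}\cdots P_{t+N}$. By \eqref{eq:key}, the first term becomes at least $c_tw_{t+N}$. By (P3), every entry of the second term becomes at least $\epsilon_t\|r_t\|$. Since $w_{t+N}\le1$, we obtain
\begin{equation}\label{eq:gain}
c_{t+N}\ \ge\ c_t+\epsilon_t\|r_t\|.
\end{equation}
Summing over $t$ gives $\sum_{t\ge m}\epsilon_t\|r_t\|\le N$. But $\sum_t\epsilon_t=\infty$ by hypothesis, so the limit of $\|r_t\|$ is $0$. Thus $\mu_t\to cw_\infty$. This limit is a probability vector, so it equals $\pi$.
\end{IEEEproof}

\begin{theorem}\label{thm:opt}
Suppose that Assumption~\ref{as:own} holds, and use Algorithms~\ref{alg:virtual} and~\ref{alg:real} with $\beta_t=b\log(1+t)$, where $0<bN\Delta\le1$. Then
$$\lim_{T\to\infty}\frac1T\int_0^T\PP(R(\tau)\in\cB^*)\,d\tau=1
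\qquad\text{and}\qquad
\lim_{T\to\infty}\frac1T\int_0^T\EE\,h(R(\tau))\,d\tau=h^*.$$
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:main} gives $\PP(V(t)\in\cB^*)\to1$, so the first limit follows from Theorem~\ref{thm:real}. The second follows from $0\le h^*-\EE\,h(R(\tau))\le\Delta\,\PP(R(\tau)\notin\cB^*)$.
\end{IEEEproof}

\begin{remark}
Theorems~2 and~3 of \cite{CBK} assume both $bN\Delta<1$ and $bh^*<1$. Here equality is allowed in the first condition, and the second is not needed. A constant $\beta$ also satisfies the hypothesis of Theorem~\ref{thm:main}. In that case Theorem~\ref{thm:real} with $\cG=\{B\}$ shows that the time-average law of the real caches is the Gibbs distribution, which is \cite[Theorem~1]{CBK}.
\end{remark}

\begin{remark}
The scaling of the weights matters. One probability vector cannot dominate a different one, so \eqref{eq:key} is not available for the normalized Gibbs distributions. Scaling to maximum one makes the weights decrease while keeping their limit nonzero.
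\end{remark}

\subsection{Convergence rate under logarithmic cooling}
A rate is given in \cite{CBK} only for fixed $\beta$. Finite-time bounds for annealing go back at least to \cite{MRS}, and inequality \eqref{eq:gain} yields one of the exact order. Let $d_V(\mu,\pi):=\max_{\cG}|\mu(\cG)-\pi(\cG)|$.

\begin{proposition}\label{prop:rate}
Start Algorithm~\ref{alg:virtual} at time $0$, with $\beta_t=b\log(1+t)$ and $0<bN\Delta<1$. Then, for $t\ge N$,
$$\epsilon_0(1+t)^{-bg}\ \le\ d_V(\mu_t,\pi)\ \le\ L^N(t/2)^{-bg}+(1-\epsilon_t)^{\lfloor t/(2N)\rfloor}.$$
The last term decays faster than every power of $t$.
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:rate}.
\end{IEEEproof}

\section{Learnt Popularities and Cell Topology}\label{sec:learning}
Suppose now that the products $\lambda_i|\cC(s)|$ are unknown. In slot $t$, BS~$j$ has estimates $\hat\theta(j,i,s,t)$ of them, and different BSs may disagree. As in \cite{CBK}, the estimates are computed from the request process, which is independent of the random choices of the sampler. The next rule is Algorithm~4 of \cite{CBK}.

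\begin{algorithm}\label{alg:learn}
Run Algorithm~\ref{alg:virtual} with $\beta_t=b\log(1+t)$, where $0<bN\Delta<1$, and let the chosen BS~$j$ substitute $\hat\theta(j,i,s,t)$ for $\lambda_i|\cC(s)|$ in its sampling probabilities.
\end{algorithm}

\begin{assumption}\label{as:est}
Almost surely, $\hat\theta(j,i,s,t)\to\lambda_i|\cC(s)|$ for all $j,i,s$.
\end{assumption}

Given the request process, $\{V(t)\}$ is an inhomogeneous Markov chain. The next theorem refers to this conditional chain.

\begin{theorem}\label{thm:learn}
Under Assumption~\ref{as:est} and Algorithm~\ref{alg:learn}, the following holds for almost every realization of the request process. From any starting time and any initial law, $\PP(V(t)\in\cB^*)\to1$. In particular, if $h$ has a unique maximizer, then the chain is strongly ergodic and its limit is the point mass at that maximizer.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:learn}.
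\end{IEEEproof}

\begin{remark}
The proof in \cite[Appendix~D]{CBK} relies on the claim that the limit of the transition matrices is ergodic when the maximizer is unique. This can fail even with exact estimates. Take $N=M=2$, $K=1$, $(\lambda_1,\lambda_2)=(2,1)$, $|\cC(\{1\})|=2$, $|\cC(\{2\})|=1$ and $|\cC(\{1,2\})|=3$. Write $(i_1,i_2)$ for the configuration in which BS~$j$ holds content $i_j$. Then
$$h(1,2)=14,\qquad h(2,1)=13,\qquad h(1,1)=12,\qquad h(2,2)=6.$$
The maximizer is unique. However, a change at a single BS strictly lowers $h$ both from $(1,2)$ and from $(2,1)$, so both states are absorbing for the limit matrix.
\end{remark}

\begin{theorem}\label{thm:learnreal}
Under Assumptions~\ref{as:own} and~\ref{as:est}, with Algorithms~\ref{alg:learn} and~\ref{alg:real}, both limits of Theorem~\ref{thm:opt} hold, whether or not the maximizer is unique.
\end{theorem}
\begin{IEEEproof}
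Theorem~\ref{thm:learn} and bounded convergence give $\PP(V(t)\in\cB^*)\to1$ unconditionally. Theorem~\ref{thm:real} allows $V$ to depend on the requests, so it gives the first limit. The second follows from the first as in Theorem~\ref{thm:opt}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
We have proved the optimality of slowly cooled Gibbsian caching from first principles. The shortest earlier proofs of the annealing theorem that we know, including the one in \cite{CBK}, start from the invariance (P2) and the minorization (P3), and then take three further steps:
(i)~they turn the minorization into a contraction in total variation, which gives weak ergodicity;
(ii)~they bound the increments of the normalized Gibbs distributions, typically by differentiating in $\beta$;
(iii)~they combine the two by a strong ergodicity criterion or a lemma on perturbed recursions.
In the proof of Theorem~\ref{thm:main}, inequality \eqref{eq:key} removes the error term that makes (ii) and (iii) necessary, and the telescoping of \eqref{eq:gain} takes the place of (i).

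The argument has two limits. It does not reach the sharp cooling constants of \cite{Hajek} and \cite{Tsitsiklis}, which are not claimed in \cite{CBK} either. It also needs exactly invariant weights, which is why learning required a different proof.

\appendices

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}
Let $a:=\min_{i,j}\lambda_i|\cC(\{j\})|>0$, and consider one epoch, with target $W$. A request for content~$i$ from $\cC(\{j\})$ can only go to BS~$j$. If $W_{i,j}=1$, then BS~$j$ holds $i$ after this request and does not evict it during the epoch. Once such a request has occurred for each of the $MN$ pairs $(i,j)$, we therefore have $R\ge W$. This forces $R=W$, since both matrices have $K$ ones per column. By the union bound,
\begin{equation}\label{eq:union}
\PP(R(\tau)\ne W(\tau))\le MNe^{-a(\tau-S_l)},\qquad S_l\le\tau<S_{l+1}.
\end{equation}
The integral of the right side over an epoch is at most $MN/a$. Since $T_l\to\infty$, only $o(T)$ epochs meet $[0,T]$. Hence
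$$\frac1T\int_0^T\big|\PP(R(\tau)\in\cG)-\PP(W(\tau)\in\cG)\big|\,d\tau\to0.$$
Finally, $\PP(W(\tau)\in\cG)\to q$ because $S_l\to\infty$, so its time average also tends to $q$. \hfill$\blacksquare$

\begin{remark}\label{rem:zero}
If some intensities are zero, restrict the argument and the minimum defining $a$ to contents with $\lambda_i>0$. The other contents do not contribute to \eqref{eq:h}, so the right side of \eqref{eq:union} bounds $\PP(h(R(\tau))<h(W(\tau)))$. Thus Theorem~\ref{thm:real} still holds for $\cG=\cB^*$ and $q=1$, and Theorems~\ref{thm:opt} and~\ref{thm:learnreal} remain true.
\end{remark}

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}
We use the notation of the proof of Theorem~\ref{thm:main}, with $m=0$. By (P3) and $w_N\le1$, we have $c_t\ge c_N\ge\epsilon_0$. A configuration $B$ with $h(B)=h^*-g$ therefore has $\mu_t(B)\ge\epsilon_0(1+t)^{-bg}$, while $\pi(B)=0$. This is the lower bound.

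For the upper bound, let $n:=\lfloor t/2\rfloor$ and $x_u:=1-c_u\|w_n\|$ for $u\ge n$. This sequence is nonincreasing, and $x_u\le\|r_u\|\le1$. Since $\|w_n\|\ge1$, inequality \eqref{eq:gain} gives
$$x_{u+N}\le x_u-\epsilon_u\|r_u\|\le(1-\epsilon_u)x_u.$$
As $\epsilon_u\ge\epsilon_t$ for $u\le t$, we get $x_t\le(1-\epsilon_t)^{\lfloor t/(2N)\rfloor}$. Moreover, $\mu_t\ge c_tw_\infty=c_t\|w_\infty\|\pi$, so
$$d_V(\mu_t,\pi)\le1-c_t\|w_\infty\|\le x_t+\|w_n\|-\|w_\infty\|\le x_t+L^N(t/2)^{-bg}.$$
The last assertion holds because $t\epsilon_t$ is of order $t^{1-bN\Delta}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
We first show that long excursions from $\cB^*$ are unlikely for any chain whose transition probabilities are comparable to those of one fixed Gibbs sampler.

\begin{lemma}\label{lem:excursion}
Fix $t\ge1$, $k\ge1$ and $\rho\ge1$. Let $X(0),\dots,X(k+1)$ be a Markov chain with $X(0)\in\cB^*$, each of whose transition matrices lies between $\rho^{-1}P_t$ and $\rho P_t$. Then
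$$\PP\big(X(1),\dots,X(k)\notin\cB^*\big)\le\frac{\rho^{2L^N}\,w_t(\cB\setminus\cB^*)}{k}.$$
\end{lemma}
\begin{IEEEproof}
Let $\sigma$ be the first $u\in\{1,\dots,k\}$ with $X(u)\in\cB^*$, or $k+1$ if there is none. Define
\begin{align*}
\nu(B)&:=\EE\,\#\{0\le u<\sigma:X(u)=B\},\\
J(B,A)&:=\EE\,\#\{0\le u<\sigma:X(u)=B,\ X(u+1)=A\},
\end{align*}
and put $f(B):=\nu(B)/w_t(B)$. On $\cB^*$ only $u=0$ contributes to $\nu$, so $f\le1$ there. Let $\Gamma(B,A):=w_t(B)P_t(B,A)$, which is symmetric by (P2). The event $\{u<\sigma\}$ is determined by $X(0),\dots,X(u)$, so the Markov property gives
$$\rho^{-1}f(B)\Gamma(B,A)\le J(B,A)\le\rho f(B)\Gamma(B,A).$$

Extend $J$ and $\Gamma$ to pairs of sets by summation, and take a nonempty $\cG\subseteq\cB\setminus\cB^*$. The path $X(0),\dots,X(\sigma)$ starts outside $\cG$, so it leaves $\cG$ at most as often as it enters. Hence
$$\rho^{-1}\Big(\min_{\cG}f\Big)\Gamma(\cG,\cG^c)\le J(\cG,\cG^c)\le J(\cG^c,\cG)\le\rho\Big(\max_{\cG^c}f\Big)\Gamma(\cG,\cG^c).$$
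Single-column changes connect $\cB$, so $\Gamma(\cG,\cG^c)>0$ by (P3). Thus $\min_{\cG}f\le\rho^2\max_{\cG^c}f$.

Start from $\cG=\cB\setminus\cB^*$, and repeatedly move a minimizer of $f$ on $\cG$ into $\cG^c$. Each move multiplies $\max_{\cG^c}f$ by at most $\rho^2$, so $f\le\rho^{2L^N}$ everywhere. Therefore
$$\EE(\sigma-1)=\nu(\cB\setminus\cB^*)\le\rho^{2L^N}w_t(\cB\setminus\cB^*).$$
The event in the lemma is $\{\sigma-1\ge k\}$, and Markov's inequality finishes the proof.
\end{IEEEproof}

Now fix a realization of the request process on which the estimates converge. In slot $u$, the chosen BS~$j$ samples with probabilities proportional to $\exp\{\beta_u(h(A)-h^*+\xi_{j,u}(A))\}$, where $\xi_{j,u}(A)$ is a linear combination of its estimation errors with coefficients that do not depend on $u$. This is so whether the estimates are substituted into \eqref{eq:h} or into the local formula of \cite{CBK}. Hence $\eta_u:=\max_{j,A}|\xi_{j,u}(A)|\to0$.

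Let $t\ge2$ be so large that $n:=\lfloor t/2\rfloor$ is at least the starting time. For $n<u\le t+1$ we have $|\beta_u-\beta_t|\le b\log2$. So the exponent above differs from $\log w_t(A)$ by at most
$$\alpha_t:=b\Delta\log2+\beta_{t+1}\sup_{u>n}\eta_u=o(\log t).$$
After normalization, the transition matrices of all these slots lie between $\rho_t^{-1}P_t$ and $\rho_tP_t$, where $\rho_t:=e^{2\alpha_t}=t^{o(1)}$.

If $V(t)\notin\cB^*$, there are two cases.
\begin{itemize}
\item The chain avoids $\cB^*$ throughout $[n,t]$. By the one-step bound in (P3), each block of $N$ slots in this interval ends in $\cB^*$ with probability at least $(p_t/\rho_t)^N$, whatever its initial state.
\item The last visit to $\cB^*$ in $[n,t]$ is at time $t-k$, for some $1\le k\le t-n$. Conditionally on $V(t-k)\in\cB^*$, Lemma~\ref{lem:excursion} applies to $X(u):=V(t-k+u)$.
\end{itemize}
Adding up, and using $w_t(\cB\setminus\cB^*)\le L^N(1+t)^{-bg}$, we obtain
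$$\PP(V(t)\notin\cB^*)\le\Big(1-(p_t/\rho_t)^N\Big)^{\lfloor t/(2N)\rfloor}+\rho_t^{2L^N}L^N(1+t)^{-bg}\sum_{k=1}^t\frac1k.$$
The first term tends to $0$ because $t(p_t/\rho_t)^N=t^{1-bN\Delta-o(1)}\to\infty$. The second term is $t^{-bg+o(1)}$, which also tends to $0$. The bound does not depend on the initial law, so it gives strong ergodicity when $\cB^*$ is a single configuration. \hfill$\blacksquare$

\end{document}
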